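# The Price of the Lower Envelope in Readout Model Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Readout model switching scores a representation by the codelength of a predictor that moves between $K$ readout models. Its target is the area under the lower envelope of their learning curves. We determine how closely a code can approach this target when the readouts are arbitrary learning algorithms. For $N$ i.i.d. examples and $C$ classes, switching between frozen checkpoints exceeds the area by at most $\sqrt{2N\ln K\ln C}$ nats in expectation. This holds even if the envelope is taken separately for each training sample, and in that case no code has a better leading constant for large $K$. More precisely, the worst-case price of an envelope $e(t)$ is asymptotically $\int\sqrt{2\ln K\,|e'(t)|}\,dt$, and one code attains it without knowing the envelope. For learning curves averaged over training samples the price is still $N^{1/2-o(1)}$, even with two readouts, binary labels and strictly decreasing curves. The proof constructs a binary linear code with $N^{1/2-o(1)}$ separate sharp decoding thresholds.

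## 1 Introduction

The best way to read out a representation depends on the amount of labelled data. A linear probe may win at first, an MLP later, and fine-tuning last. Li, Bornschein and Hutter (2023) therefore evaluate a representation by the prequential codelength of a model that switches between readouts. Their opening figure shows the ideal: use the best readout at every sample size, and pay only the area under the lower envelope of the learning curves.

Their regret bound does not say whether this ideal can be reached. It assumes exponential families fitted by maximum likelihood, which, as they point out, excludes the networks they train. It also charges for every switch, and the number of times that learning curves cross is not under our control.

In this paper we ask how much longer than the area under the envelope a code must be. We call this excess the *price* of the envelope. The readouts may be any learning algorithms, and the code may be any code for the labels given the inputs.

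The main difficulty is the lower bound. A code can learn from the data which readout is better, so a task that is hard at one sample size is not enough. The same task must keep posing new questions throughout training, although its optimal risk can fall by only $\ln C$ in total.

We make the following contributions:

1. We give a switching code with price at most $\sqrt{2N\ln K\ln C}$, and a version that adapts to the slope of the envelope (Theorem 1).
2. We prove that both bounds are asymptotically optimal, including the constant, when the envelope is taken for each training sample (Theorem 2).
3. We prove that the exponent $1/2$ is also optimal for two strictly decreasing mean learning curves (Theorem 4). For such curves, Fixed Share is optimal among all codes up to a factor $N^{o(1)}$.

## 2 Background

**Minimum Description Length.** A conditional distribution $Q(y^N\mid x^N)$ defines a code of length $L=-\ln Q(y^N\mid x^N)$. A prequential code builds $Q$ from next-step predictions, so its expected length is the area under a learning curve (Dawid, 1984). Blier and Ollivier (2018) computed such codes for neural networks, and Voita and Titov (2020) used them for probing. Any selection procedure that is rerun at each sample size, such as cross-validation, defines a code. Our lower bounds therefore cover these procedures.

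**Methods for Combining Learners.** Fixed Share (Herbster and Warmuth, 1998) and other expert sequence priors (Koolen and de Rooij, 2013) compete with sequences of experts that switch rarely.

The closest work to ours is the switch distribution of van Erven, Grünwald and de Rooij (2012). They compare its cumulative risk with that of a model selection oracle, using sparse switch points and predictors that are frozen between those points. We take the idea of freezing from them. Their technique can be used to obtain an upper bound of order $\sqrt N$ up to logarithmic factors. What we add is the exact constant, its dependence on the shape of the envelope, and the lower bounds.

Exponential weighting of estimators on fresh data is due to Yang (2000) and Catoni (2004), among others. Nakkiran (2021) uses held-out data to build a learner with optimal scaling exponents.

**Sharp Thresholds in Coding.** Our second lower bound uses the recursive structure and successive decoding of polar codes (Arıkan, 2009). Pfister and Urbanke (2016) and Fazeli et al. (2017) showed that large kernels give nearly optimal threshold widths on the erasure channel. The latter use random binary kernels, as we do. These works seek one threshold for a whole message. We need almost $\sqrt N$ ordered thresholds, with each bit hidden from every decoder until its own threshold. Related problems in secret sharing concern one-bit shares (Lin et al., 2018) and multiple thresholds (Wu, Liu and Kang, 2023).

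## 3 Matching the Envelope with Checkpoint Switching

Let $N,K,C\ge2$. A *task* is a distribution $P$ of pairs $(X,Y)$, where $X$ is an encoded input and $Y\in[C]=\{1,\dots,C\}$. The data are $N$ independent draws from $P$. For $0\le t<N$, readout $k$ maps the first $t$ examples to a predictor $f_{k,t}(y\mid x)$, which we call a *checkpoint*. We assume only measurability, and regard random seeds as fixed. The risk of a predictor is $R(f)=\mathbb E_P[-\ln f(Y\mid X)]$.

There are two natural envelopes:

$$
e_t=\mathbb E\min_k R(f_{k,t}),\qquad \bar e_t=\min_k\mathbb E\,R(f_{k,t}).
$$

The *sample envelope* $e_t$ chooses the best readout for the training sample at hand. The *mean envelope* $\bar e_t$ is the minimum of the mean learning curves. Their areas are $A=\sum_{t=0}^{N-1}e_t$ and $\bar A=\sum_{t=0}^{N-1}\bar e_t$. The minimax price is

$$
V(N,K,C)=\sup_{\text{readouts}}\ \inf_Q\ \sup_P\ \big(\mathbb E L-A\big).
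$$

The outer supremum includes the input space, and the inner one is over tasks with finite area. Define $\bar V$ in the same way from $\bar A$. Since $A\le\bar A$, we have $\bar V\le V$. The code may depend on the readouts, so a lower bound cannot come from treating them as black boxes.

**Checkpoint Switching.** No fixed prior on sequences of readouts has sublinear price. To see this, take two readouts and a binary label that is always 1. At each step, let a readout with predictive weight at most $1/2$ be exact, and let the other be uniform. The envelope is zero, while the switching code pays at least $\ln(4/3)$ per step.

We therefore switch between checkpoints. Let $f_{k,-1}$ be the uniform predictor and put $e_{-1}=\ln C$. For $-1\le s\le a$, the *block code* for the steps $a\le t<b$ is

$$
Q_s[a,b)=\frac1K\sum_{k=1}^K\ \prod_{t=a}^{b-1}f_{k,s}(y_{t+1}\mid x_{t+1}).
$$

A *segment code* on $[a,b)$ has a starting checkpoint $s<a$, a period $w$ and a phase $0\le j<w$. It uses $Q_s$ for the first $j$ steps. It then uses $Q_t[t,t+w)$ for $t=a+j,\ a+j+w,\dots$. All blocks are cut off at $b$. We use segment codes in two ways.

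- The **periodic code** has the single segment $[0,N)$, with $s=-1$ and $w=\lceil\sqrt{2N\ln K/\ln C}\,\rceil$. It mixes uniformly over the phase.
- The **adaptive code** mixes over all partitions of $[0,N)$ into segments and all choices of $(s,w,j)$ with $w\le b-a$ in each segment. A choice with $B$ segments has weight proportional to $N^{-4B}$.

**Regret Bound.** Let $e^*_t=\min_{-1\le s<t}e_s$ be the lowest level that the envelope reaches before step $t$.

**Theorem 1.** *For any $K$ readouts and any task, the following hold.*

*(a) The periodic code satisfies $\mathbb EL\le A+\sqrt{2N\ln K\ln C}$.*

*(b) For every partition $0=t_0<\dots<t_B=N$, the adaptive code satisfies*

$$
\mathbb EL\le A+\sum_{i=1}^B\sqrt{2n_i\Delta_i\ln K}+B\,(2\ln K+4\ln N),
$$

*where $n_i=t_i-t_{i-1}$ and $\Delta_i=e^*_{t_{i-1}}-e^*_{t_i}$.*

The proof is in Appendix A.1. The theorem covers misspecified models, SGD and fine-tuning, and it does not require bounded losses or monotone curves.

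To interpret part (b), call $\psi:[0,1]\to[0,\ln C]$ a *shape* if it is continuous, piecewise linear and non-increasing, with $\psi(0)=\ln C$. Fix $K$ and suppose that $e_t=\psi(t/N)+o(1)$ uniformly in $t$. Partitioning at the breakpoints of $\psi$ gives

$$
\mathbb EL-A\le\sqrt{2N\ln K}\,\Big(\int_0^1\sqrt{|\psi'(s)|}\,ds+o(1)\Big).\tag{1}
$$

Plateaus and sudden drops therefore cost little. The bound is largest when the envelope falls at a steady rate.

**Computing the Code.** The proof of part (a) averages over the phase. The same bound thus holds in expectation for a single random phase shared with the decoder. This gives Algorithm 1, which makes $K$ predictions per example. The adaptive code can be computed in polynomial time by a forward recursion over segment endpoints.

> **Algorithm 1: MDL with checkpoint switching**
>
> 1. Draw $j$ uniformly from $\{0,\dots,w-1\}$. Set $L=0$, $F_k=f_{k,-1}$ and $\pi_k=1/K$.
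> 2. For $t=0,\dots,N-1$:
>    - If $t\equiv j\pmod w$, set $F_k\leftarrow f_{k,t}$ and $\pi_k\leftarrow1/K$ for all $k$.
>    - Compute $q=\sum_k\pi_kF_k(y_{t+1}\mid x_{t+1})$ and set $L\leftarrow L-\ln q$.
>    - Set $\pi_k\leftarrow\pi_kF_k(y_{t+1}\mid x_{t+1})/q$ and train the readouts to obtain $f_{k,t+1}$.
> 3. Return $L$.

The ImageNet setting of Li et al. has $N\approx1.28\cdot10^6$, $C=1000$ and $K=384$. The period is then about 1500 examples, and the bound is about $0.008$ nats per example.

## 4 Lower Bounds

In both constructions below, the tasks share one input distribution on a finite set. The code may know this distribution and may see all $N$ inputs in advance.

**The Sample Envelope.** The bound (1) is asymptotically sharp for every shape.

**Theorem 2.** *Fix $C$, a shape $\psi$ and $\varepsilon\in(0,1)$. For every sufficiently large $K$, and then for all sufficiently large $N$, there are $K$ readouts and a finite set of tasks with the following properties.*

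*(a) On every task, $\max_{0\le t<N}|e_t-\psi(t/N)|\to0$ as $N\to\infty$, uniformly over the tasks.*

*(b) For every code, one of the tasks has*

$$
\mathbb EL-A\ge(1-\varepsilon)\sqrt{2N\ln K}\int_0^1\sqrt{|\psi'(s)|}\,ds .
$$

**Corollary 3.** *For every $C\ge2$,*

$$
\lim_{K\to\infty}\ \liminf_{N\to\infty}\ \frac{V(N,K,C)}{\sqrt{2N\ln K\ln C}}=1,
$$

*and the ratio never exceeds 1. For every fixed $K\ge2$, we have $V(N,K,C)\ge\sqrt N/32$ for all large $N$.*

The proofs are in Appendix A.2. The task consists of about $\sqrt N$ independent subtasks of increasing difficulty. At each time a few of them are almost solved, and the readouts enumerate their remaining solutions. One readout is right, but the data do not yet show which.

**Decreasing Learning Curves.** Which subtasks are almost solved depends on the sample. The construction therefore gives no bound on $\bar V$. One might still hope for a logarithmic price in the situation drawn by Li et al., with a few decreasing mean curves. The next theorem rules this out. Write $\Lambda=\sqrt{\ln N\,\ln\ln N}$.

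**Theorem 4.** *For all large $N$ there are two readouts and a finite set of tasks with noiseless binary labels that have the following properties.*

*(a) On every task, both readouts have loss at most 1. Both mean learning curves start at or below $\ln2$ and are strictly decreasing.*

*(b) For every code, one of the tasks has $\mathbb EL-\bar A\ge\sqrt N\,e^{-2\Lambda}$.*

*Consequently $\bar V(N,K,C)=N^{1/2-o(1)}$ for all fixed $K,C\ge2$.*

For the proof we need many bits of the task that are learned one after another, at sample sizes that can be predicted in advance. Let $\mathcal C\subseteq\mathbb F_2^n$ be a linear code. A set of coordinates *determines* a linear form $J$ if $J(\omega)=0$ for every $\omega\in\mathcal C$ that vanishes on those coordinates. At *time* $T$, each coordinate is revealed independently with probability $1-e^{-T}$.

**Theorem 5.** *For all large $N$ there are a linear code $\mathcal C\subseteq\mathbb F_2^n$ with $\sqrt N\le n\le N$, linear forms $J_1,\dots,J_M$ with $M\ge\sqrt N\,e^{-1.6\Lambda}$, and times*

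$$
0.28<\alpha_1<\beta_1<\alpha_2<\dots<\alpha_M<\beta_M<0.48
$$

*such that $J_a$ is determined with probability at most $N^{-2}$ at time $\alpha_a$, and with probability at least $1-N^{-2}$ at time $\beta_a$.*

We prove this in Appendix A.3 and deduce Theorem 4 in Appendix A.4. While $J_a$ is being learned, the two readouts make small opposite bets on its value.

**Fixed Share.** Suppose that all mean learning curves are non-increasing and that $\bar e_0\le\ln C$. Following the sparse switching argument of van Erven et al., move to the currently best readout once every $w$ steps. The expected loss of this sequence is at most $\bar A+(w-1)\ln C$, because the drops of the envelope telescope.

Under Fixed Share with a uniform start and switching rate $1/t$, this sequence has prior probability at least $(NK)^{-1-N/w}$. Taking $w=\lceil\sqrt{N\ln(NK)/\ln C}\,\rceil$ gives

$$
\mathbb EL-\bar A\le2\sqrt{N\ln C\,\ln(NK)}+\ln(NK).
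$$

By Theorem 4, for fixed $K$ and $C$ no code improves this worst-case guarantee by more than a factor $N^{o(1)}$.

## 5 Conclusions & Future Work

The area under the lower envelope can be reached, up to $\sqrt{2N\ln K\ln C}$ nats, for any collection of readouts. This price is asymptotically exact for the sample envelope. Its exponent is exact for mean learning curves, even decreasing ones.

Two gaps remain. We have not determined the leading constant for fixed $K$, nor whether the factor $e^{-2\Lambda}$ in Theorem 4 can be removed. The upper bound is also one-sided, since a mixture can be better than each of its components. Finally, our hard tasks and readouts are synthetic. They show that a logarithmic price needs assumptions beyond monotonicity, and they leave open which such assumptions hold for probes used in practice.

## A Appendix

### A.1 Proof of the Regret Bound

We may assume that $A<\infty$.

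**Lemma 6.** *Averaged over the phase, the expected length of a segment code on $[a,b)$ is at most*

$$
\mathbf 1\{s\ge0\}\ln K+\frac{w-1}2\,e_s+\frac{b-a}w\ln K+\sum_{t=a}^{b-1}\min\Big\{1,\frac{b-t}w\Big\}\,e_t .
$$

*Proof.* Consider a block that uses the checkpoints from time $t\ge0$. Condition on the first $t$ examples, and keep only the term of the mixture whose checkpoint has the least risk. The examples in the block are independent of that choice. Hence the expected length of the block is at most $\ln K$ plus $e_t$ per example. For $t=-1$ it is exactly $\ln C$ per example.

The initial block has average length at most $(w-1)/2$. Each $t\in[a,b)$ starts a periodic block for exactly one phase, and that block has length $\min\{w,b-t\}$. Summing gives the claim. ∎

*Proof of Theorem 1.* (a) By Jensen's inequality, the length of a uniform mixture is at most the average length of its components. Lemma 6 gives

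$$
\mathbb EL\le A+\frac{w-1}2\ln C+\frac Nw\ln K .
$$

For our choice of $w$, each of the last two terms is at most $\sqrt{N\ln K\ln C/2}$.

(b) Consider a segment $[a,b)$ of length $n$, with $\Delta=e^*_a-e^*_b$. Choose $s$ with $e_s=e^*_a$. For $w\le n$,

$$
\sum_{t=a}^{b-1}\Big(1-\min\Big\{1,\frac{b-t}w\Big\}\Big)=\frac{w-1}2 .
$$

Also $e_t\ge e^*_b$ throughout the segment. By Lemma 6, some phase therefore has expected length at most

$$
\sum_{t=a}^{b-1}e_t+\frac{w-1}2\Delta+\Big(\frac nw+1\Big)\ln K .
$$

Take $w=\min\{n,\lceil\sqrt{2n\ln K/\Delta}\,\rceil\}$, with $w=n$ if $\Delta=0$. The last two terms then sum to at most $\sqrt{2n\Delta\ln K}+2\ln K$.

Given the start of a segment, there are at most $N^4$ choices of $(b,s,w,j)$. The weights $N^{-4B}$ thus sum to at most 1. Selecting these parameters in all $B$ segments costs at most $4B\ln N$. ∎

### A.2 Proof of the Lower Bound for the Sample Envelope

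Both lower bounds use the following standard fact. Draw the task uniformly from a finite set of tasks with a common input distribution. Let $h_t$ be the expected risk of the Bayes predictor after $t$ examples. The inputs are independent of the task, so the chain rule gives $H(Y^N\mid X^N)=\sum_th_t$. Hence for every code, some task has

$$
\mathbb EL\ge\sum_{t=0}^{N-1}h_t.\tag{2}
$$

**The tasks.** Let $\psi$ have slope $-\sigma_i$ on its $i$th piece $[s_{i-1},s_i]$, and put

$$
p_i=\sqrt{\sigma_i/(N\ln C)} .
$$

For each integer $d$ with $p_iNs_{i-1}<d\le p_iNs_i-1$, create a *cell* of probability $p_i$ and dimension $d$. The cells of piece $i$ have total probability at most $\sigma_i(s_i-s_{i-1})/\ln C$, with equality up to $o(1)$. These bounds sum to at most 1. Give the remaining probability to one input whose label is uniform.

A task assigns a parameter $\theta_c\in[C^d]$ to each cell $c$ of dimension $d$. An input in cell $c$ consists of the name $c$ and a uniformly random table $\tau:[C^d]\to[C]$. Its label is $\tau(\theta_c)$.

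After $t$ examples, let $n_c$ be the number that fell in cell $c$, and call $j_c=d-n_c$ its *deficiency*. Let $v_c$ be the number of *survivors*, meaning parameter values consistent with these examples. Given the counts, the $v_c$ are independent, and $v_c-1\sim\mathrm{Bin}(C^d-1,C^{-n_c})$. Therefore

$$
\mathbb E[v_c-1\mid n_c]\le C^{j_c},\qquad \mathbb E[1/v_c\mid n_c]\le C^{-j_c}.\tag{3}
$$

The second bound uses $\mathbb E[1/(1+\mathrm{Bin}(m,q))]\le1/((m+1)q)$.

The Bayes predictor gives each label the fraction of survivors that the new table maps to it. With $v$ survivors, the true label receives $(1+\mathrm{Bin}(v-1,1/C))/v$. Let $H(v)$ be the resulting expected loss. Then

$$
H(1)=0,\qquad H(2)=(1-1/C)\ln2,\qquad \ln C-\frac{C-1}v\le H(v)\le\ln C.\tag{4}
$$

The lower bound follows from Jensen's inequality. The upper bound holds because, by symmetry among the survivors, $H(v)$ is an expected entropy on $[C]$.

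**Lemma 7.** *Fix a piece $i$ with $\sigma_i>0$, and consider only its cells.*

*(a) The expected number of cells with a given deficiency $j$ is at most 1. For fixed $j$ and $\eta>0$, it is $1-o(1)$ uniformly over $t/N\in[s_{i-1}+\eta,s_i-\eta]$.*

*(b) If $p_i\le1/2$, then any functions $\phi_c$ satisfy $\operatorname{Var}\sum_c\phi_c(n_c)\le3\sum_c\mathbb E\,\phi_c(n_c)^2$.*

*Proof.* (a) The dimensions are consecutive integers, so the expected number is the probability that $\mathrm{Bin}(t,p_i)+j$ is one of them. In the stated range, the mean is at distance of order $\sqrt N$ from both ends of the list of dimensions. The variance is $O(\sqrt N)$. Chebyshev's inequality gives the claim.

(b) For i.i.d. pairs $(U_s,U'_s)$, the largest correlation between a function of $(U_s)_s$ and a function of $(U'_s)_s$ equals the largest correlation for a single pair (Witsenhausen, 1975). Apply this to the indicators that example $s$ falls in each of two distinct cells. Any two summands then have correlation at most $p_i/(1-p_i)\le2p_i$. There are at most $1/p_i$ cells, so Cauchy–Schwarz gives the bound. ∎

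*Proof of Theorem 2.* Put $\kappa=\log_CK$ and $D=\lfloor(1-\varepsilon/2)\sqrt{2\kappa}\rfloor$.

*The readouts.* Suppose that $s_{i-1}\le t/N<s_i$. Let $S$ be the set of cells of piece $i$ with $1\le j_c\le D$, and let $G$ be the event $\prod_{c\in S}v_c\le K$. On $G$, assign to each readout one survivor for each cell of $S$, so that every combination occurs. On these cells the readout predicts the label of its survivor with probability 1. On all other inputs, and whenever $G$ fails, every readout uses the Bayes predictor.

On $G$, one readout has zero loss on the cells of $S$. Hence for every task

$$
h_t-e_t=p_i\,\mathbb E\Big[\mathbf 1_G\sum_{c\in S}H(v_c)\Big]\in[\,0,\ p_iD\ln C\,].\tag{5}
$$

Neither $h_t$ nor $e_t$ depends on the task.

*Part (a).* Fix $\eta>0$ and consider a cell of probability $p$ and dimension $d$. If $d/p\ge t+\eta N$, then $j_c\ge\eta pN/2$ with probability $1-o(1)$. By (3) and (4), its expected Bayes loss is $\ln C-o(1)$. If $d/p\le t-\eta N$, the same argument gives loss $o(1)$.

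The remaining cells have total probability $O(\eta)+o(1)$. The cells with $d/p\le t$ have total probability $1-\psi(t/N)/\ln C+o(1)$. All these estimates are uniform in $t$, so $h_t=\psi(t/N)+o(1)$ uniformly. Now apply (5).

*Part (b).* Let $W=\sum_{c\in S}(j_c+1)$. Lemma 7 gives

$$
\mathbb EW\le\frac{D(D+3)}2,\qquad\operatorname{Var}W\le12D^3,\qquad\mathbb E|S|^2\le4D^2 .
$$

For large $K$ the first bound is at most $(1-\varepsilon/2)\kappa$. By (3), the conditional mean of $\prod_{c\in S}v_c$ given the counts is at most $C^W$. Apply Chebyshev's inequality to the event $W>(1-\varepsilon/4)\kappa$, and Markov's inequality on its complement. This gives

$$
\Pr(G^c)\le\zeta:=\frac{192D^3}{\varepsilon^2\kappa^2}+K^{-\varepsilon/4}.
$$

Since $D=O(\sqrt\kappa)$, we have $\zeta\to0$ as $K\to\infty$.

By (3), (4) and Lemma 7(a),

$$
\mathbb E\sum_{c\in S}H(v_c)\ge\mathbb E|S|\ln C-(C-1)\sum_{j\ge1}C^{-j}=\mathbb E|S|\ln C-1 .
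$$

By Cauchy–Schwarz, the event $G^c$ contributes at most $2D\sqrt\zeta\ln C$ to this expectation. If $t/N$ is at least $\eta$ from the ends of its piece, then (5) gives

$$
h_t-e_t\ge p_i\Big[\big(1-2\sqrt\zeta-o(1)\big)D\ln C-1\Big].
$$

For large $K$ and then large $N$, the right side is at least $(1-3\varepsilon/4)\sqrt{2\sigma_i\ln K/N}$. At all other times $h_t-e_t\ge0$. Choose $\eta$ small, sum over $t$, and use (2). ∎

*Proof of Corollary 3.* The limit follows from Theorem 1(a) and from Theorem 2 with $\psi(s)=(1-s)\ln C$.

Readouts can be duplicated, so it suffices to prove the last claim for $K=2$. Use the same tasks, whose cells have probability $N^{-1/2}$. For $\eta\le t/N\le1-\eta$, Lemma 7 shows that the number of cells with deficiency 0 has mean $1-o(1)$ and second moment at most 4. Such a cell therefore exists with probability at least $1/4-o(1)$.

Given the counts, the first such cell has exactly two survivors with probability $(1-C^{-d})^{C^d-1}\ge1/e$. In that case let each readout follow one survivor on that cell. In all other cases use the Bayes predictor. Then

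$$
h_t-e_t\ge\Big(\frac{\ln2}{8e}-o(1)\Big)N^{-1/2}.
$$

Since $\ln2/(8e)>1/32$, the claim follows from (2) with $\eta$ small. ∎

### A.3 A Linear Code with Many Thresholds

Throughout, $N$ is large. Set

$$
\ell=\lceil e^{\Lambda/2}\rceil,\qquad m=2048\,\ell^2\lceil\ln N\rceil,\qquad r=\lfloor\log_mN\rfloor,\qquad n=m^r,\qquad\gamma=\frac1{32\ell}.
$$

An *address* is a string over $[\ell]$. Addresses of equal length are ordered lexicographically. For an address $a$ with last digit $c$, define

$$
q_a^+=\frac34-\frac{c-1}{2\ell},\qquad q_a^-=q_a^+-8\gamma,\qquad k_a=\lfloor m(q_a^+-4\gamma)\rfloor .
$$

For the empty address take $c=1$. Both $q_a^+$ and $q_a^-$ lie in $[1/4,3/4]$.

**The code.** Index the coordinates of $\omega\in\mathbb F_2^n$ by the leaves of a complete $m$-ary tree of height $r$. A node $v$ at height $h$ carries a linear form $u_v(a)$ for each $a\in[\ell]^h$. A leaf carries $u_v(\emptyset)=\omega_v$.

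Let $v$ have height $h+1$ and children $v_1,\dots,v_m$, and let $a\in[\ell]^h$. We call $(v,a)$ a *group* and put

$$
U_v(a)=\big(u_{v_1}(a),\dots,u_{v_m}(a)\big).
$$

Draw uniform *rows* $g_1,\dots,g_{k_a+\ell}\in\mathbb F_2^m$, independently within and across groups. The forms $\langle g_i,U_v(a)\rangle$ with $i\le k_a$ are the *checks* of the group. The remaining rows define the forms at $v$:

$$
u_v(ac)=\langle g_{k_a+c},U_v(a)\rangle,\qquad c\in[\ell].
$$

Let $\mathcal C$ consist of all $\omega$ on which every check vanishes. For $a\in[\ell]^{r-1}$, let $J_a=u_{\mathrm{root}}(a1)$. There are $M=\ell^{r-1}$ such forms. The number of groups is $\sum_{h<r}m^{r-h-1}\ell^h\le n$.

**Hidden forms.** Given the revealed coordinates, we mark forms as *hidden* from the leaves upward. A leaf's form is hidden if the leaf is not revealed. In a group $(v,a)$, let

$$
E=\{j:u_{v_j}(a)\text{ is hidden}\}.
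$$

Then $u_v(ac)$ is hidden if the restriction of $g_{k_a+c}$ to $E$ lies outside the span of the restrictions of all earlier rows.

A group is *free* if all its rows, restricted to $E$, are linearly independent. It is *solved* if its check rows, restricted to $E$, span $\mathbb F_2^E$. All $\ell$ forms produced by a free group are hidden, and none produced by a solved group is.

Let $p_a(T)$ be the probability that $u_v(a)$ is hidden at time $T$, over both the rows and the revealed set. It does not depend on $v$. Different children depend on disjoint randomness, so $|E|\sim\mathrm{Bin}(m,p_a(T))$, independently of the rows of $(v,a)$.

Let $\varphi(i,d)$ be the probability that the $i$th in a sequence of independent uniform vectors of $\mathbb F_2^d$ lies outside the span of its predecessors. Then

$$
p_\emptyset(T)=e^{-T},\qquad p_{ac}(T)=\mathbb E\,\varphi\big(k_a+c,\ \mathrm{Bin}(m,p_a(T))\big).\tag{6}
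$$

Restricting vectors preserves linear dependence, so $\varphi(i,d)$ is non-decreasing in $d$. Each $p_a$ is therefore continuous and non-increasing.

**Lemma 8.** *Let $|a|<r$.*

*(a) If $p_a(T)\ge q_a^+$, then $(v,a)$ is free with probability at least $1-2N^{-4}$.*

*(b) If $p_a(T)\le q_a^-$, then $(v,a)$ is solved with probability at least $1-2N^{-4}$.*

*(c) If $p_a(T)\in[1/4,3/4]$ and $c<\ell$, then $p_{ac}(T)-p_{a(c+1)}(T)<1/(4\ell)$.*

*Proof.* By union bounds, $i$ uniform vectors in $\mathbb F_2^d$ are dependent with probability at most $2^{i-d}$, and they fail to span with probability at most $2^{d-i}$. Our parameters satisfy

$$
\gamma m\ge\ell+1,\qquad 2^{-2\gamma m}\le e^{-2\gamma^2m}\le N^{-4}.
$$

(a) By Hoeffding's inequality, with probability at least $1-N^{-4}$,

$$
|E|\ge m(q_a^+-\gamma)\ge k_a+\ell+2\gamma m .
$$

The restricted rows are then dependent with probability at most $2^{-2\gamma m}$.

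(b) In the same way, with probability at least $1-N^{-4}$,

$$
|E|\le m(q_a^+-7\gamma)\le k_a-2\gamma m .
$$

The restricted check rows then fail to span with probability at most $2^{-2\gamma m}$.

(c) We have $\varphi(i+1,d)\ge1-2^{i-d}$ and $\varphi(i,d)\le2^{d-i+1}$. Hence

$$
\varphi(i,d)-\varphi(i+1,d)\le\min\{2^{i-d},2^{d-i+1}\},
$$

and the right side sums over $d$ to at most 4. For $p\in[1/4,3/4]$, Fourier inversion bounds every point probability of $\mathrm{Bin}(m,p)$ by

$$
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2mp(1-p)\theta^2/\pi^2}\,d\theta\le\frac{3}{2\sqrt m}.
$$

By (6), the difference is at most $6/\sqrt m<1/(4\ell)$. ∎

**Lemma 9.** *There are intervals $I_a=[\alpha_a,\beta_a]\subset(0.28,0.48)$, one for each address with $|a|<r$, such that:*

- *$p_a(\alpha_a)=q_a^+$ and $p_a(\beta_a)=q_a^-$;*
- *$I_{ac}\subset I_a$;*
- *$\beta_a<\alpha_{a'}$ whenever $a<a'$ have equal length.*

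*Proof.* For the empty address, $\alpha_\emptyset=\ln(4/3)$ and $\beta_\emptyset\le\ln(8/5)$.

Suppose that $I_a$ is defined and $|a|<r-1$. By Lemma 8(a) and (b), $p_{ac}$ is above $3/4$ at $\alpha_a$ and below $1/4$ at $\beta_a$. Continuity and monotonicity give the interval $I_{ac}\subset I_a$.

On $I_a$ we have $p_a\in[1/4,3/4]$. So for $c<\ell$, Lemma 8(c) gives

$$
p_{a(c+1)}(\beta_{ac})>q^-_{ac}-\frac1{4\ell}=q^+_{a(c+1)}.
$$

Hence $\beta_{ac}<\alpha_{a(c+1)}$. The ordering of all addresses follows by nesting. ∎

So far "hidden" is only a recursive marking. The next lemma shows that it correctly describes what the whole code reveals.

Fix $a^*\in[\ell]^{r-1}$. For $h\le r$, let $a^h$ be the prefix of length $h$ of the address $a^*1$. Call a group $(v,a)$ *early* if $a<a^{|a|}$, and *late* if $a>a^{|a|}$.

**Lemma 10.** *(a) If every early group and the group $(\mathrm{root},a^*)$ are solved, then $J_{a^*}$ is determined.*

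*(b) If every late group and the group $(\mathrm{root},a^*)$ are free, then $J_{a^*}$ is not determined.*

*Proof.* (a) Let $\omega\in\mathcal C$ vanish on the revealed coordinates, and evaluate all forms at $\omega$. We prove the following by induction on the height $h$ of $v$.

> If $b\le a^h$, the form $u_v(b)$ is not hidden, and $u_v(b')=0$ for all $b'<b$, then $u_v(b)=0$.

This holds at the leaves. Let $v$ have height $h+1$ and write $b=ac$, so that $a\le a^h$.

First we show that $U_v(a')=0$ for every $a'<a$, taking these addresses in increasing order. Suppose that the vectors at all smaller addresses vanish. The induction hypothesis for the children then shows that the coordinates of $U_v(a')$ that are not hidden vanish. The group $(v,a')$ is early, hence solved, so its checks force the other coordinates to vanish too.

The induction hypothesis now shows that $U_v(a)$ is supported on its hidden set $E$. Since $u_v(ac)$ is not hidden, row $k_a+c$ agrees on $E$ with a sum of earlier rows. Each earlier row gives either a check or a form $u_v(ac')$ with $c'<c$, and all of these vanish. Thus $u_v(ac)=0$, which completes the induction.

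Apply this argument at the root with $b=a^*1$. Its first step shows that all forms preceding $b$ vanish. The form at $b$ is not hidden because $(\mathrm{root},a^*)$ is solved. Hence $J_{a^*}(\omega)=0$.

(b) A *witness* for $u_v(b)$ is a vector $\omega$ such that:

- it is supported on unrevealed leaves of the subtree of $v$;
- it satisfies all checks at $v$ and below;
- it has $u_v(b)=1$ and $u_v(b')=0$ for all $b'<b$.

We show by induction on the height $h$ that every hidden form $u_v(b)$ with $b\ge a^h$ has a witness. At a leaf, take the unit vector.

Let $v$ have height $h+1$ and write $b=ac$, so that $a\ge a^h$. Since $u_v(ac)$ is hidden, there is a vector $z\in\mathbb F_2^m$ supported on $E$ with

$$
\langle g_i,z\rangle=0\quad(i<k_a+c),\qquad\langle g_{k_a+c},z\rangle=1 .
$$

Let $\omega$ be the sum of the witnesses for the forms $u_{v_j}(a)$ with $z_j=1$. Then $U_v(a)=z$, and $U_v(a')=0$ for $a'<a$. All requirements hold, except possibly the checks of the groups $(v,a')$ with $a'>a$.

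We repair these groups in increasing order. Each of them is late, hence free. Some vector $z'$ supported on its hidden set therefore cancels the current values of its checks. Add to $\omega$ the witnesses for the forms $u_{v_j}(a')$ with $z'_j=1$, which exist because $a'>a^h$. This adds $z'$ to $U_v(a')$. It changes neither the vectors at smaller addresses nor any check below $v$. After the last repair, $\omega$ is a witness.

At the root, $u_{\mathrm{root}}(a^*1)$ is hidden. Its witness is a codeword that vanishes on the revealed coordinates and has $J_{a^*}=1$. ∎

*Proof of Theorem 5.* Fix $a^*$ and $T\in\{\alpha_{a^*},\beta_{a^*}\}$. By Lemma 9, $T>\beta_a$ for each early group $(v,a)$, and $T<\alpha_a$ for each late group. By Lemma 8 and a union bound, the following hold together with probability at least $1-2N^{-3}$:

- all early groups are solved and all late groups are free;
- the group $(\mathrm{root},a^*)$ is free if $T=\alpha_{a^*}$, and solved if $T=\beta_{a^*}$.

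By Lemma 10, $J_{a^*}$ then has the status required by the theorem.

The $2M$ failure probabilities, conditional on the rows, thus have expected sum at most $4MN^{-3}\le N^{-2}$. Fix rows for which the sum is at most $N^{-2}$, and number the forms in lexicographic order.

It remains to count. We have $\sqrt N\le N/m<n\le N$. Since $m^{r+1}>N$ and $r\le\ln N/\Lambda$,

$$
M=\ell^{r-1}>\frac{\sqrt N}{\ell^2\,(2048\lceil\ln N\rceil)^{(r+1)/2}}\ge\sqrt N\,e^{-(3/2+o(1))\Lambda}.\qquad∎
$$

### A.4 Proof of the Lower Bound for Decreasing Learning Curves

*Proof of Theorem 4.* Take the code of Theorem 5. The input $X$ is uniform on $[2n]$. A task is a vector $\omega\in\mathcal C\times\mathbb F_2^n$, and the label is $\omega_X$. The unconstrained second half will make the learning curves decrease.

Under the uniform prior, a new label is either determined by the data or uniform. Which case holds depends only on the inputs. On every task, the Bayes predictor therefore has expected risk

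$$
h_t=\ln2\cdot\Pr(Y_{t+1}\text{ is not determined by the first }t\text{ examples}).
$$

*Windows.* Let $\pi_a(t)$ be the probability that $t$ examples determine $J_a$. It is non-decreasing in $t$. Put $\delta_a(t)=\pi_a(t+1)-\pi_a(t)$.

A sample of size $\mathrm{Poisson}(2nT)$ reveals the coordinates independently, each with probability $1-e^{-T}$. Let $\mu(T)$ be the smallest median of this sample size. It is non-decreasing in $T$ and lies within one standard deviation of $2nT$. Theorem 5 and the monotonicity of $\pi_a$ give

$$
\pi_a(\mu(\alpha_a))\le2N^{-2},\qquad\pi_a(\mu(\beta_a))\ge1-2N^{-2}.
$$

The integer windows $W_a=[\mu(\alpha_a),\mu(\beta_a))$ are disjoint and lie in $[n/2,n)$. Moreover,

$$
\sum_{t\in W_a}\delta_a(t)\ge\frac12,\qquad\delta_a(t)\le2N^{-2}\quad\text{for }t\notin W_a.\tag{7}
$$

*The readouts.* Let $\eta=1/64$. At time $t$, readout $k\in\{0,1\}$ predicts as follows.

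- If the data determine the label, it gives that label probability 1.
- Otherwise, if $t\in W_a$ and the data together with $J_a$ determine the label, it gives probability $(1+\eta)/2$ to the label implied by $J_a=k$.
- In all other cases it is uniform.

Every loss is at most $\ln(2/(1-\eta))<1$.

We compute the probability of the second case. Among linear forms on $\mathcal C\times\mathbb F_2^n$, let $S$ be the span of the observed coordinates, and let $\chi$ be the new coordinate. The second case occurs exactly when $\chi+J_a\in S$ and $J_a\notin S$. This is also the event that $J_a$ becomes determined at example $t+1$, so it has probability $\delta_a(t)$. Hence

$$
\mathbb E\,R(f_{k,t})=h_t-\sum_a\mathbf 1\{t\in W_a\}\,\delta_a(t)\ln(1\pm\eta),\tag{8}
$$

where the sign in term $a$ is positive exactly when $J_a(\omega)=k$.

*Part (b).* In each window one readout has the positive sign. By (7) and (8), every task has

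$$
\bar A\le\sum_{t=0}^{N-1}h_t-\frac M2\ln(1+\eta).
$$

By (2), every code has a task on which $\mathbb EL-\bar A\ge\frac M2\ln(1+\eta)$. For large $N$ this is at least $\sqrt N\,e^{-2\Lambda}$.

*Part (a).* Both curves start at $h_0\le\ln2$. The first half of the inputs contributes a non-increasing term to $h_t$. The second half contributes $\frac{\ln2}2(1-\frac1{2n})^t$. So $h_t$ is strictly decreasing, and

$$
h_t-h_{t+1}\ge\frac{\ln2}{8n}>\frac1{12n}\qquad\text{for }t\le n.\tag{9}
$$

We show that the sum in (8) changes more slowly than this. Let $b_t$ be the probability mass function of $\mathrm{Bin}(t,1/2)$. Let $\rho_a(s)$ be the probability that $J_a$ becomes determined at the $(s+1)$st example from the first half. Then

$$
\delta_a(t)=\frac12\sum_s\rho_a(s)\,b_t(s),\qquad\sum_s\rho_a(s)\le1 .
$$

By Fourier inversion,

$$
|b_{t+1}(s)-b_t(s)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\cos^t(\theta/2)\,|\sin(\theta/2)|\,d\theta=\frac2{\pi(t+1)}.
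$$

Thus $|\delta_a(t+1)-\delta_a(t)|\le1/(\pi(t+1))$. Using (7) at the ends of the window, the function $\mathbf 1\{t\in W_a\}\delta_a(t)$ changes in one step by at most

$$
\frac2{\pi n}+2N^{-2}\le\frac1n .
$$

At most two windows meet $\{t,t+1\}$, and $|\ln(1\pm\eta)|\le2\eta$. The sum in (8) therefore changes by at most $4\eta/n=1/(16n)$ per step, and it vanishes for $t\ge n$. By (9), both mean learning curves are strictly decreasing.

Finally, duplicating readouts and leaving classes unused extends the lower bound to all $K,C\ge2$. Theorem 1(a) supplies the upper bound on $\bar V$. ∎
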